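# Exact Rates for Offline Policy Learning in Nonparametric Contextual Bandits under Relaxed Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies offline policy learning in a nonparametric contextual bandit when the data may be adaptively collected and only the optimal action is covered. Let $n=N/C^\star$ be the sample size divided by the coverage coefficient. For smoothness $\beta\le1$, margin exponent $\alpha$ and dimension $d$, the optimal suboptimality is known to be $n^{-\beta(1+\alpha)/(2\beta+d)}$ up to logarithmic factors. We sharpen and extend this result in three ways. First, no logarithm is needed when $C^\star$ is known. Second, when $C^\star$ is unknown and the optimal arm is almost everywhere unique, adaptation costs exactly an additive term $(\log C^\star/n)^{(1+\alpha)/(2+\alpha)}$. Third, for $d\ge2$ and at least four arms, we determine both rates up to constants for every $\beta>0$. For $\beta>1$, a logarithm appears at $\alpha\beta=1$, and the exponent changes when $\alpha\beta>1$. The main algorithm selects, among reward models that fit the data, the one whose greedy policy is best covered.

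## 1 Introduction

In a contextual bandit, a decision maker sees a context, takes an action, and observes the reward of that action alone. Offline policy learning asks for a good decision rule from a log of such interactions. The log is often produced by an algorithm that learns as it goes and abandons poor actions. A useful theory should therefore require neither independent samples nor coverage of all actions.

The paper *Offline Policy Learning for Nonparametric Contextual Bandits under Relaxed Coverage*, cited below as [RC], gives such a theory for Hölder continuous rewards. It assumes that the optimal action has average propensity at least $1/C^\star$. For $\beta\le1$ and $\alpha\beta\le1$, its main theorem shows that a nearest neighbor rule, without knowing $C^\star$, has suboptimality
$$O\Big((\log N)^{1+\alpha}\,(N/C^\star)^{-\frac{\beta(1+\alpha)}{2\beta+d}}\Big).$$
The power of the logarithm here is read from its proof. The lower bound in [RC] has no logarithm, and that paper asks whether the gap can be closed. We answer this question and also treat rewards of arbitrary smoothness.

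### 1.1 Main contributions

First, we find the minimax rate up to constants. On the class of [RC], a polynomial-time rule has no logarithmic factor if $C^\star$ is known. If $C^\star$ is unknown, it replaces $(\log N)^{1+\alpha}$ by $(\log eC^\star)^{\beta(1+\alpha)/(2\beta+d)}$ (Theorem 3.1).

Second, we find the exact cost of not knowing $C^\star$ on instances without ties. It is the additive term $(\log C^\star/n)^{(1+\alpha)/(2+\alpha)}$ (Theorems 4.2 and 4.3). For $d\ge2$, under the sample size condition of [RC], this term is dominated by the minimax rate, so adaptation is free. For $d=\alpha\beta=1$ it dominates, so the logarithm in [RC] cannot be removed entirely.

Third, these results extend to $\beta>1$, where the rate has three regimes. When $\alpha\beta>1$, the denominator $2\beta+d$ becomes $(2+\alpha)\beta+d-1$. The reason is that an arm may be optimal, and hence observed, only on a set much thinner than the natural bandwidth.

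All upper bounds hold for adaptively collected data and unknown propensities. Section 6 lists the cases that remain open.

### 1.2 Related work

**Nonparametric contextual bandits.** Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) found the online rates under a margin condition for $\beta\le1$. Hu, Kallus and Mao (2022) treated $\beta>1$. They identified the difficulty caused by thin optimal regions and excluded it by a regularity assumption, which we do not make. Cai, Cai and Li (2024) used offline data that cover every arm. For i.i.d. data with all propensities bounded below, the plug-in analysis of Audibert and Tsybakov (2007) gives the exponent $\beta(1+\alpha)/(2\beta+d)$ for every $\beta$.

**Offline policy learning.** Single-policy coverage was developed for tabular problems by Rashidinejad et al. (2021). Pessimism over data-consistent models appears in Xie et al. (2021), and Jin et al. (2022) treat policy classes with adaptively collected data. The closest work is [RC]. We take from it the model and the observation that each bin contains a well-covered, nearly optimal arm.

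**Techniques.** Our residual tests follow the multiresolution criteria of Davies and Kovac (2001). Comparing two models only where they differ by a threshold is the idea of disagreement-based regression (Amortila, Cao and Krishnamurthy, 2024). Our test sets combine the coding of Kolmogorov and Tikhomirov (1959) with dyadic tree penalties (Scott and Nowak, 2006). The confidence levels in Algorithm 1 are modeled on MOSS (Audibert and Bubeck, 2009). The geometric argument uses a local scale in the style of Fefferman and Phong (1978), and a packing version of the zero-set estimates of Yomdin (1984). Theorem 4.3 uses the two-point method of Lepskii (1990).

## 2 Problem setup

There are $K$ arms. Contexts and potential rewards are i.i.d. across rounds. Contexts lie in $\mathcal X=[0,1]^d$, and their law $P_X$ has a density between $\underline c>0$ and $\bar c$. Rewards lie in $[0,1]$, and arm $a$ has conditional mean $f_a$.

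In round $i\le N$, the action is drawn as $A_i\sim\mu_i(\cdot\mid X_i,\mathcal H_{i-1})$, where $\mathcal H_{i-1}$ is the history. Its reward $Y_i$ is recorded. Let $f^\star=\max_af_a$, and fix a measurable optimal policy $\pi^\star$. Define
$$\mathrm{loss}_\pi(x)=f^\star(x)-f_{\pi(x)}(x),\qquad R(\hat\pi)=\mathbb E\int\mathrm{loss}_{\hat\pi}\,dP_X .$$

We write $|T|$ for Lebesgue measure, $B(x,r)$ for an open Euclidean ball, and $N_a(T)=\#\{i:X_i\in T,\ A_i=a\}$. The dyadic cubes of level $j$ have side $2^{-j}$ and partition $\mathcal X$.

### 2.1 Assumptions

Let $p$ be the largest integer strictly below $\beta$. Let $\Sigma(L)$ consist of the functions $u\in C^p(\mathbb R^d)$ such that $|u|\le1$ on $\mathcal X$, $|\partial^\kappa u|\le L$ for $1\le|\kappa|\le p$, and
$$|\partial^\kappa u(x)-\partial^\kappa u(y)|\le L\|x-y\|^{\beta-p}\qquad\text{for }|\kappa|=p .$$

**Assumption 2.1 (Smoothness).** Each $f_a$ is the restriction of a member of $\Sigma(L)$, also denoted $f_a$.

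Let $\mathrm{gap}(x)$ be the smallest positive value of $f^\star(x)-f_a(x)$, or $0$ if all arms tie.

**Assumption 2.2 (Margin).** For all $t>0$, $P_X(0<\mathrm{gap}\le t)\le C_\alpha t^\alpha$.

We take $\alpha>0$ and $\alpha\min(\beta,1)\le1$. For $\beta\le1$ these are exactly the assumptions of [RC], since Hölder functions extend from $\mathcal X$ to $\mathbb R^d$. An instance is *tie-free* if the optimal arm is unique almost everywhere.

A positive loss is at least the gap. Hence losses of size at most $t$ contribute at most $C_\alpha t^{1+\alpha}$ to $R$.

### 2.2 Relaxed coverage condition

**Definition 2.3.** The data have coverage coefficient $C^\star$ if, almost surely,
$$\frac1N\sum_{i=1}^N\mu_i(\pi^\star(x)\mid x,\mathcal H_{i-1})\ge\frac1{C^\star}\qquad\text{for all }x\in\mathcal X .$$

This is the condition of [RC] with the history written out. Let $\mathcal F(\alpha,\beta,C^\star)$ be the resulting class of instances, and let $\mathcal F_0(\alpha,\beta,C^\star)$ be its tie-free part.

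Throughout, $n=N/C^\star\ge1$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,K,\alpha,\beta,L,C_\alpha,\underline c,\bar c$.

## 3 Minimax rates

The rate is governed by the number of cubes of side $h$ in which some arm is suboptimal by about $h^\beta$. Lemma 5.3 bounds this number by a constant times the function $\Gamma(h)$ below.

| Regime | Condition | $\Gamma(h)$ | Rate $\psi(n)$ |
|---|---|---|---|
| regular | $\beta\le1$ or $\alpha\beta<1$ | $h^{\alpha\beta-d}$ | $n^{-\frac{\beta(1+\alpha)}{2\beta+d}}$ |
| critical | $\beta>1$ and $\alpha\beta=1$ | $h^{1-d}\log(e/h)$ | $\big(\log(en)/n\big)^{\frac{\beta(1+\alpha)}{2\beta+d}}$ |
| thin | $\alpha\beta>1$ | $h^{1-d}$ | $n^{-\frac{\beta(1+\alpha)}{(2+\alpha)\beta+d-1}}$ |

Define $h_n\in(0,1]$ by the first relation below. The second then follows.
$$n\,h_n^{\beta(2+\alpha)}=\Gamma(h_n),\qquad \psi(n)\asymp h_n^{\beta(1+\alpha)}.\tag{1}$$

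Algorithms 1 and 2 use $\beta$, $L$ and an input $n_0\in[n,N]$. Take $n_0=n$ when $C^\star$ is known and $n_0=N$ otherwise. We begin with $\beta\le1$.

> **Algorithm 1: Multiscale lower confidence bounds**
>
> **Require:** test point $x$, data, $n_0$.
> 1. Set $J_0=\lceil(\log_2n_0)/(2\beta+d)\rceil$ and $L'=Ld^{\beta/2}$. For $0\le j\le J_0$, set $s_j=2^{-j\beta}$ and $k_j=\lceil3(1+J_0-j)s_j^{-2}\rceil$.
> 2. If arm $a$ has at least $k_j$ pulls in the level-$j$ cube containing $x$, let $\mathrm{LCB}_{a,j}$ be the mean of its first $k_j$ rewards there, minus $(L'+1)s_j$. Otherwise let $\mathrm{LCB}_{a,j}=-\infty$.
> 3. Return an arm maximizing $\max_j\mathrm{LCB}_{a,j}$.

**Theorem 3.1.** *For $\beta\le1$, Algorithm 1 satisfies*
$$\sup_{\mathcal F(\alpha,\beta,C^\star)}R(\hat\pi)\lesssim\Big(\frac{\log(en_0/n)}{n}\Big)^{\frac{\beta(1+\alpha)}{2\beta+d}}.$$

The proof is in Appendix A.1. The next theorem allows any smoothness.

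**Theorem 3.2.** *Suppose $d\ge2$ or the regime is regular. There is a rule, using the parameters of the class, with $\sup_{\mathcal F(\alpha,\beta,C^\star)}R(\hat\pi)\lesssim\psi(n)$.*

The proof is in Appendix A.2. The matching lower bound holds already for tie-free instances, i.i.d. data and known propensities.

**Theorem 3.3.** *Let $C^\star\ge2$, and let $C_\alpha$ exceed a constant depending on $d,\alpha,\beta,L$. Assume $K\ge2$ in the regular regime, $K\ge3$ in the thin regime, and $K\ge4$ in the critical regime. In the thin regime, $K=2$ suffices if $1/\alpha$ is an integer. Then every rule satisfies*
$$\sup_{\mathcal F_0(\alpha,\beta,C^\star)}R(\hat\pi)\gtrsim\psi(n).$$

The proof is in Appendix B. In the thin regime, covering only the optimal arm is therefore polynomially worse than covering all arms, even at $C^\star=2$. For $\alpha=1$ and $\beta\to\infty$, the exponent tends to $2/3$, whereas under uniform coverage it tends to $1$.

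## 4 Adaptivity to the coverage coefficient

Algorithm 1 guards against unknown coverage separately at every point, and its bound carries a multiplicative logarithm. We now describe a global rule that pays for this protection only once.

A *candidate* is a pair $(g,\pi)$. Here $g_1,\dots,g_K\in\Sigma(L)$ take values in $[0,1]$ on $\mathcal X$, and $\pi$ is a measurable policy with $\pi(x)\in\arg\max_ag_a(x)$. A *test* is a triple $(T,t,w)$ consisting of a set, a tolerance and a weight.

Given a finite family of tests, a candidate is *$(\nu,\lambda)$-feasible* if, for every test and every arm $a$,
$$\Big|\sum_{i:\,X_i\in T,\,A_i=a}\big(Y_i-g_a(X_i)\big)\Big|<tN_a(T)+\frac{w+\lambda}{t},\tag{2}$$
$$\nu\,|T\cap\{\pi=a\}|<N_a(T)+w+\lambda.\tag{3}$$
Condition (2) says that $g$ fits the rewards. Condition (3) says that its greedy policy has effective sample size $\nu$.

The tests come from the following nets. For a nonempty union $U$ of level-$j$ cubes, let $M(j,U)$ be the number of dyadic cubes of levels $0,\dots,j$ that meet $U$.

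**Lemma 4.1.** *There are constants $C_0,C_1\ge1$ with the following property. Put $t_j=C_02^{-j\beta}$. For each $(j,U)$ there is a set $\mathcal G(j,U)\subset\Sigma(2L)$ of size at most $e^{C_1M(j,U)}$ such that every $u\in\Sigma(2L)$ is within $t_j$ of one of its members, uniformly on $U$.*

The proof is in Appendix A.3. We take $C_0$ large enough that each $u\in\Sigma(2L)$ is also within $t_j$ of a polynomial of degree at most $p$ on each level-$j$ cube.

For $1\le j\le J:=\lceil\beta^{-1}\log_2N\rceil$, every $U$, and every $\tilde u\in\mathcal G(j,U)$, we use the test
$$\big(U\cap\{\tilde u>4t_j\},\ \ t_j,\ \ (C_1+2^d+1)M(j,U)\big).\tag{4}$$
A dyadic tree with $M$ nodes is specified by listing which children of each node are present. So at most $2^{2^dM}$ pairs $(j,U)$ have $M(j,U)=M$, and the weights satisfy $\sum e^{-w}\le1$.

To make the rule measurable, fix a sequence of candidates that is dense for the separable pseudometric $\max_a\sup_{\mathcal X}|g_a-g'_a|+|\{\pi\ne\pi'\}|$. Feasibility is an open condition. Thus if any candidate is feasible, so is a member of the sequence.

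> **Algorithm 2: Best-covered model**
>
> **Require:** data, $n_0$.
> 1. Use the tests (4) and $\lambda=\log n_0$.
> 2. Find the largest $\nu\in\{0,\dots,N\}$ for which a $(\nu,\lambda)$-feasible candidate exists.
> 3. Return the policy of the first such candidate in the sequence. If there is none, return a constant policy.

**Theorem 4.2.** *For every $\beta>0$ and every instance in $\mathcal F(\alpha,\beta,C^\star)$, Algorithm 2 satisfies*
$$R(\hat\pi)\lesssim\psi(\tilde n)+\Big(\frac{\log(n_0/n)}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}$$
*with $\tilde n=n/\log(en)$. The bound holds with $\tilde n=n$ in each of these cases:*

*(i) the instance is tie-free, and $d\ge2$ or $\alpha\beta<1$;*

*(ii) $d\ge2$, and the regime is critical or thin.*

The proof is in Section 5.1. With $n_0=N$, the algorithm uses neither $C^\star$ nor $\alpha$, and $\log(n_0/n)=\log C^\star$. The resulting second term cannot be avoided.

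**Theorem 4.3.** *Let $K$ and $C_\alpha$ be as in Theorem 3.3. Suppose a rule has risk at most $D\psi(N)$ on $\mathcal F_0(\alpha,\beta,2)$. Then for every $C^\star\ge2$ with $\log C^\star\le n$,*
$$\sup_{\mathcal F_0(\alpha,\beta,C^\star)}R(\hat\pi)\ \ge\ c_D\Big[\psi(n)+\Big(\frac{\log C^\star}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}\Big],\tag{5}$$
*where the constant $c_D>0$ may also depend on $D$.*

The proof is in Appendix B.

Under these conditions, (5) is the exact adaptive rate on tie-free instances whenever $d\ge2$ or the regime is regular. Algorithm 2 attains it except when $d=\alpha\beta=1$ and $\beta\le1$. In that case the two exponents in (5) coincide, and Algorithm 1 attains it.

By (1), adaptation is free exactly when $\log C^\star\lesssim\Gamma(h_n)$. For $\beta\le1$ and $d\ge2$, this follows from the condition $n\gtrsim(\log N)^{(2\beta+d)/\beta}$ assumed in [RC].

## 5 Proof of main results

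This section analyzes Algorithm 2. We show that the true model is feasible, that two feasible models can disagree only on a small set, and that the relevant sets have short descriptions. Write $\xi_i=Y_i-f_{A_i}(X_i)$.

**Lemma 5.1.** *Let $Z_i\in\{0,1\}$ be determined by $(\mathcal H_{i-1},X_i,A_i)$. Fix $t,w>0$, a measurable $T\subset\mathcal X$, and an arm $a$. For either sign, each of the following events has probability at most $e^{-w}$:*
$$\pm\sum_iZ_i\xi_i\ge t\sum_iZ_i+\frac w{8t},\qquad\qquad \tfrac12\underline c\,n\,|T\cap\{\pi^\star=a\}|\ge N_a(T)+w .$$

*Proof.* By Hoeffding's lemma, $\exp(\pm8t\sum Z_i\xi_i-8t^2\sum Z_i)$ is a supermartingale. Markov's inequality gives the first claim.

Let $q_i=\mathbb P(X_i\in T,A_i=a\mid\mathcal H_{i-1})$. Since $1-q_i(1-e^{-1})\le e^{-q_i/2}$, we have $\mathbb E\exp(\frac12\sum q_i-N_a(T))\le1$. Definition 2.3 gives $\sum q_i\ge\underline cn|T\cap\{\pi^\star=a\}|$. Apply Markov's inequality again. ∎

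Consequently, for any family of tests with $\sum e^{-w}\le1$,
$$\mathbb P\big((f,\pi^\star)\text{ is }(\underline cn/2,\lambda)\text{-feasible}\big)\ge1-3Ke^{-\lambda}.\tag{6}$$

**Lemma 5.2.** *Let $(f,\pi^\star)$ and $(g,\pi)$ both be $(\nu,\lambda)$-feasible, with $\nu>0$. Let $S\subset\mathcal X$ and $t\le C_0$. Suppose that for each of the $2K$ functions $u=\pm(f_a-g_a)$ there is a test $(T_u,t,w_u)$ with*
$$w_u\le w,\qquad T_u\subset\{u>3t\},\qquad |(S\cap\{u>5t\})\setminus T_u|\le\zeta .$$
*Then*
$$|S\cap\{\mathrm{loss}_\pi>10t\}|\lesssim\frac{w+\lambda}{\nu t^2}+\zeta .$$

*Proof.* Apply (2) to both models on $T_u$ and subtract. This gives
$$3tN_a(T_u)\le2tN_a(T_u)+2(w+\lambda)/t,$$
so $N_a(T_u)\le2(w+\lambda)/t^2$. By (3), both $T_u\cap\{\pi^\star=a\}$ and $T_u\cap\{\pi=a\}$ have measure $\lesssim(w+\lambda)/(\nu t^2)$.

Since $\pi$ is greedy for $g$, we have pointwise
$$\mathrm{loss}_\pi\le(f_{\pi^\star}-g_{\pi^\star})+(g_\pi-f_\pi).$$
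A point with loss above $10t$ therefore lies in $\{f_a-g_a>5t,\ \pi^\star=a\}$ or in $\{g_a-f_a>5t,\ \pi=a\}$ for some $a$. Sum over these $2K$ sets. ∎

We apply this lemma to the deterministic sets
$$E_j=\{x\in\mathcal X:\ 10t_j<f^\star(x)-f_b(x)\le10t_{j-1}\text{ for some arm }b\},\qquad j\ge1.$$

**Lemma 5.3.** *Let $h=2^{-j}$ and let $s\in[h,1]$ be dyadic. If $s=h$ or the instance is tie-free, then $E_j$ meets $O(\Gamma(s))$ dyadic cubes of side $s$. In general it meets*
$$O\Big(\Gamma(s)+\sum_{\text{dyadic }r\in[h,1]}r^{\alpha\beta-d}\Big)$$
*such cubes.*

The proof is in Appendix A.4.

### 5.1 Proof of Theorem 4.2

**Size of the tests.** Let $U_j$ be the union of the level-$j$ cubes meeting $E_j$. Levels with empty $E_j$ can be ignored. We claim that $M(j,U_j)\lesssim\bar M(2^{-j})$, where
$$\bar M(h)=\Gamma(h)\ \text{ in cases (i) and (ii)},\qquad \bar M(h)=\Gamma(h)\log(e/h)\ \text{ in general}.$$

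The general bound holds because no coarser level has more cubes meeting $E_j$ than level $j$ does. In case (i), sum Lemma 5.3 over $s$; the terms grow geometrically as $s$ decreases.

In case (ii), the same sum has the extra term $\log(e/h)\sum_rr^{\alpha\beta-d}$. In the critical regime this is $O(h^{1-d}\log(e/h))$. In the thin regime it is $O(\log^2(e/h)\max\{1,h^{\alpha\beta-d}\})=O(h^{1-d})$. This proves the claim.

**Risk at each scale.** Put $\nu_0=\lfloor\underline cn/2\rfloor$. If $\nu_0=0$, then $n$ is bounded and the theorem is trivial. Otherwise, on the event in (6), the algorithm chooses $\nu\ge\nu_0$. The truth and the selected candidate are then both $(\nu_0,\lambda)$-feasible.

For $u=\pm(f_a-g_a)$, choose $\tilde u\in\mathcal G(j,U_j)$ within $t_j$ of $u$ on $U_j$. The set $T_u=U_j\cap\{\tilde u>4t_j\}$ satisfies
$$U_j\cap\{u>5t_j\}\subset T_u\subset\{u>3t_j\}.$$
Lemma 5.2 with $S=U_j$ and $\zeta=0$ gives, for $j\le J$,
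$$P_X\big(10t_j<\mathrm{loss}_{\hat\pi}\le10t_{j-1}\big)\lesssim\frac{\bar M(2^{-j})+\lambda}{nt_j^2}.$$

Fix $h\in[2^{-J},1]$. Use this estimate at the levels with $2^{-j}\ge h$, and use the margin condition for smaller losses. Since $\bar M$ is nonincreasing,
$$R(\hat\pi)\lesssim h^{\beta(1+\alpha)}+\frac{\bar M(h)+\log n+\log(n_0/n)}{nh^\beta}+\frac1n.\tag{7}$$

**Choice of scale.** In every case $\bar M(h)\gtrsim\log(e/h)$, and $\log(e/h_{\tilde n})\asymp\log(en)$. Hence (1) gives
$$\bar M(h_{\tilde n})+\log(en)\lesssim n\,h_{\tilde n}^{\beta(2+\alpha)}.$$
Take
$$h=\max\Big\{h_{\tilde n},\ \big(\log(n_0/n)/n\big)^{1/(\beta(2+\alpha))}\Big\}.$$
If $h>1$, the claim is trivial. Otherwise $h\ge n^{-1/(2\beta)}\ge2^{-J}$, and every term of (7) is $O(h^{\beta(1+\alpha)})$. ∎

## 6 Discussion

We have determined the minimax rate on the class of [RC] and the cost of unknown coverage on its tie-free part, and extended both to higher smoothness. The following points remain open.

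- In the regular regime with ties of positive probability, our adaptive upper bounds keep a logarithm of $C^\star$ (Algorithm 1) or of $n$ (Algorithm 2).
- For $d=1$ in the critical and thin regimes, our bounds differ by a logarithmic factor.
- The lower bounds in those two regimes need the numbers of arms stated in Theorem 3.3. With fewer arms the rate may be faster.
- Algorithm 2 is an exhaustive search, and we do not give an efficient implementation. All our rules use $\beta$ and $L$.

## References

[RC] Anonymous. Offline policy learning for nonparametric contextual bandits under relaxed coverage. Manuscript under review.

P. Amortila, T. Cao and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

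J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

C. Cai, T. T. Cai and H. Li. Transfer learning for contextual multi-armed bandits. *Ann. Statist.* 52, 2024.

P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29, 2001.

C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *PNAS* 75, 1978.

Y. Hu, N. Kallus and X. Mao. Smooth contextual bandits: bridging the parametric and nondifferentiable regret regimes. *Oper. Res.* 70, 2022.

Y. Jin, Z. Ren, Z. Yang and Z. Wang. Policy learning "without" overlap: pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900, 2022.

A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

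O. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. *Ann. Statist.* 41, 2013.

P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: a tale of pessimism. *NeurIPS*, 2021.

P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.

C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory* 52, 2006.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

Y. Yomdin. The set of zeroes of an "almost polynomial" function. *Proc. Amer. Math. Soc.* 90, 1984.

## A Proof of upper bounds

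### A.1 Proof of Theorem 3.1

Fix $x$. Put $\epsilon=s_{J_0}$ and $\Delta=(\log(en_0/n)/n)^{\beta/(2\beta+d)}\ge\epsilon$. Let $C\Delta\le y\le1$, where $C$ is a large constant. Write $i=J_0-j$. Since $\beta(2+\alpha)\le3$, we have $(s_j/\epsilon)^{2+\alpha}\le8^i$.

Apply Lemma 5.1 to the first $k$ pulls of an arm in a cube, with $t=z/2$ and $w=2kz^2$. The probability that these pulls exist and have mean noise at least $z$ is at most $e^{-2kz^2}$. The same holds for the lower tail.

*No lower confidence bound is much too high.* The bias at level $j$ is at most $L's_j$. Therefore
$$\mathbb P\big(\exists a,j:\mathrm{LCB}_{a,j}>f_a(x)+y\big)\le K\sum_je^{-2k_j(s_j+y)^2}\le K\sum_je^{-6i}e^{-6y^2/s_j^2}\lesssim(\epsilon/y)^{2+\alpha}.$$
The last step uses $e^{-6z^2}\lesssim z^{-2-\alpha}$ and $\sum_ie^{-6i}8^i<\infty$.

*Some lower confidence bound is nearly optimal.* Choose $j$ with $y\le s_j<2y$, and let $B$ be the level-$j$ cube containing $x$. Some arm $a$ has $|B\cap\{\pi^\star=a\}|\ge|B|/K$. This arm satisfies $f_a(x)\ge f^\star(x)-2L's_j$. Moreover,
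$$n|B|s_j^2=\log(en_0/n)\,(s_j/\Delta)^{2+d/\beta},\qquad k_js_j^2\lesssim\log(en_0/n)+\log(s_j/\Delta).$$
For large $C$, it follows that $\underline cn|B|/K\ge4k_j$.

By Lemma 5.1, arm $a$ has at least $k_j$ pulls in $B$, and the first $k_j$ have mean noise above $-s_j$, except with probability
$$e^{-k_j}+e^{-2k_js_j^2}\le2e^{-3i}\le2(\epsilon/y)^{2+\alpha}.$$
Outside that event, $\mathrm{LCB}_{a,j}\ge f^\star(x)-(4L'+2)s_j$.

The two steps give $\mathbb P(\mathrm{loss}_{\hat\pi}(x)>C'y)\lesssim(\epsilon/y)^{2+\alpha}$ for a constant $C'\ge1$. A loss in $(C'y,2C'y]$ is possible only on the fixed set $\{0<\mathrm{gap}\le2C'y\}$. Summing over $y=C\Delta,2C\Delta,4C\Delta,\dots$ gives
$$R(\hat\pi)\lesssim\Delta^{1+\alpha}+\sum_yy^{1+\alpha}(\epsilon/y)^{2+\alpha}\lesssim\Delta^{1+\alpha}.\qquad∎$$

### A.2 Proof of Theorem 3.2

Theorems 3.1 and 4.2(ii) with $n_0=n$ cover every case except $\beta>1$, $\alpha\beta<1$. In that case $\alpha<1$ and $p\ge1$. We apply the feasibility method in each bin separately.

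Choose $J_0$ with $2^{-J_0}\asymp h_n$, and fix a level-$J_0$ cube $B$. For $1\le j\le J_0$, put $\theta_j=t_{J_0}/t_j$ and $\eta_j=\theta_j^{2p}$. Take an $\eta_j$-net of the polynomials of degree at most $p$ with supremum norm one on $B$. For each $q$ in the net, use the test
$$\big(B\cap\{q>\eta_j\},\ t_j,\ C(1+J_0-j)\big).$$
The net can be chosen with logarithmic size $O(1+J_0-j)$, so $\sum e^{-w}\le1$ for large $C$.

Set $\nu=\underline cn/2$. On $B$, use the policy of the first candidate that is feasible with the least possible integer $\lambda\ge0$. Let $\lambda_B$ be the least such integer for the truth. Both candidates are $(\nu,\lambda_B)$-feasible, and $\mathbb E\lambda_B\lesssim1$ by (6).

Given $u=\pm(f_a-g_a)$, choose a polynomial $P$ of degree at most $p$ within $t_{J_0}\le t_j$ of $u$ on $B$. Let $q_0$ be $P-4t_j$ divided by its supremum norm on $B$, or $q_0=-1$ if that norm is zero. Let $q$ be a net point within $\eta_j$ of $q_0$. Then $T=B\cap\{q>\eta_j\}$ lies in $\{u>3t_j\}$, and
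$$(B\cap\{u>5t_j\})\setminus T\subset B\cap\{0<q_0\le2\eta_j\}.$$

The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_B|q_0|\le(4d|B|/|S|)^p\sup_S|q_0|$$
for a convex body $B$, a subset $S$ of positive measure, and a polynomial $q_0$ of degree at most $p$. So the missed set has measure $\lesssim\theta_j^2|B|$. Since $n|B|t_{J_0}^2\asymp1$, Lemma 5.2 gives
$$\mathbb E\,|B\cap\{\mathrm{loss}_{\hat\pi}>10t_j\}|\lesssim(1+J_0-j)\,\theta_j^2\,|B|.$$

By Lemma 5.3 with $s=2^{-j}$, the bins meeting $E_j$ have total volume $\lesssim t_j^\alpha$. Hence
$$R(\hat\pi)\lesssim t_{J_0}^{1+\alpha}\Big(1+\sum_{j\le J_0}(1+J_0-j)\theta_j^{1-\alpha}\Big)\lesssim\psi(n).\qquad∎$$

### A.3 Proof of Lemma 4.1

For each of the $M(j,U)$ cubes $Q$, with center $z$ and side $s$, record the integers $\lfloor\partial^\kappa u(z)/s^{\beta-|\kappa|}\rfloor$ for $|\kappa|\le p$. The root has boundedly many possible records.

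If $u$ and $u'$ have the same record at $Q$, Taylor's formula gives $|\partial^\kappa(u-u')|\lesssim s^{\beta-|\kappa|}$ throughout $Q$. So the record at $Q$ leaves boundedly many possibilities for the record at each child. There are therefore at most $e^{C_1M(j,U)}$ complete lists of records.

Choose one function for each list that occurs. The Taylor bound at level $j$, with $\kappa=0$, gives the stated accuracy. ∎

### A.4 Proof of Lemma 5.3

Put $\Lambda=10\cdot2^\beta C_0$. Call $u\in\Sigma(2L)$ *active at $(x,r)$* if $|u(z)|\le\Lambda r^\beta$ for some $z$ with $\|z-x\|\le r/2$. Activity persists when $r$ increases. Define
$$\ell_u(x)=\max_{0\le k\le p}\ \max_{\|e\|=1}|\partial_e^ku(x)|^{1/(\beta-k)},\qquad\rho_u(x)=\eta\,\ell_u(x).$$
Here $\eta\le1/3$ is a small constant, chosen so that $\rho_u\le1$ on $\mathcal X$ and the next lemma holds. Taylor's formula gives
$$|u|\lesssim r^\beta\ \text{ on }B(x,r)\qquad\text{whenever }r\ge\rho_u(x).\tag{8}$$

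**Lemma A.1.** *Let $\rho=\rho_u(x)>0$.*

*(a) $u\ne0$ almost everywhere on $B(x,3\rho)$.*

*(b) Suppose the balls $B(x_i,r_i)\subset B(x,3\rho)$ are disjoint and $u$ is active at each $(x_i,r_i)$. Then $\sum_ir_i^{d-1}\lesssim\rho^{d-1}$. If $\beta\le1$, there are no such balls.*

*Proof.* Replace $u$ by $v(y)=\ell^{-\beta}u(x+\ell y)$, where $\ell=\ell_u(x)$. This preserves activity and the Hölder constant of the derivatives of order $p$. All directional derivatives of $v$ at $0$ of order at most $p$ are bounded by one, and $|\partial_e^kv(0)|=1$ for some $k\le p$ and unit vector $e$.

Complete $e$ to an orthonormal basis $e,e_2',\dots,e_d'$. Put $e_1=e$ and $e_l=e+c\,e_l'$ for $l\ge2$, with $c$ a small constant. From now on, coordinates and partial derivatives refer to $e_1,\dots,e_d$. For small $c$ and $\eta$, multilinearity and equicontinuity of the derivatives give
$$|\partial^\kappa v|\ge\tfrac12\quad\text{on }B(0,3\eta),\qquad\text{for all }|\kappa|=k.$$

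If $k=0$, then (a) holds, and there are no active balls once $\Lambda(3\eta)^\beta<1/2$. This covers $\beta\le1$.

Suppose $k\ge1$. By Rolle's theorem, each $\partial^\kappa v$ with $|\kappa|<k$ has at most $k$ zeros on each coordinate line within $B(0,3\eta)$. Fubini's theorem gives (a).

Consider an active ball of radius $r\le3\eta$, with witness point $z$. Let $Q_m=z+[-m\tau,m\tau]^d$, where $\tau$ is a fixed small multiple of $r$ such that $Q_{2k}$ lies in the ball.

*Some derivative of order below $k$ vanishes in $Q_k$.* Suppose not, and consider $\phi(s)=v(z+se_1)$ for $|s|\le k\tau$. If $|\phi^{(m+1)}|\ge M$ for $|s|\le(m+1)\tau$ and $\phi^{(m)}$ has no zero there, then $|\phi^{(m)}|\ge M\tau$ for $|s|\le m\tau$. Downward induction gives $|v(z)|\ge\tau^k/2$. Since $k<\beta$, this exceeds $\Lambda r^\beta$ for small $\eta$, which contradicts activity.

*Some such derivative vanishes on many lines.* Choose $\kappa$ of maximal order below $k$ such that $\partial^\kappa v$ has a zero $z'\in Q_{k+|\kappa|}$. No first derivative of $\partial^\kappa v$ vanishes on $z'+[-\tau,\tau]^d$. After reflecting coordinates, $\partial^\kappa v$ is strictly increasing in each coordinate there.

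For $y\in z'+(-\tau,0)^d$, move from $y$ to $y+\tau(1,\dots,1)$ one coordinate at a time. The function $\partial^\kappa v$ changes sign along this path. So for some $l$, a set of starting points of volume at least $\tau^d/d$ meets a zero on the $l$-th leg. The lines parallel to $e_l$ that contain a zero of $\partial^\kappa v$ in $Q_{2k}$ therefore have $(d-1)$-dimensional measure at least $\tau^{d-1}/d$. For $d=1$, this measure is counting measure.

For each pair $(\kappa,l)$, a line is counted by at most $k$ of the disjoint balls. The lines meeting $B(0,3\eta)$ have bounded measure. Hence the rescaled radii satisfy $\sum r_i^{d-1}\lesssim1$, which is (b). ∎

We now prove Lemma 5.3. The idea is to enlarge a ball around each point of $E_j$ until the margin condition applies to it, and then to transfer the resulting count back using Lemma A.1.

**Step 1: a chain of radii.** For $x\in E_j$, let $a=\pi^\star(x)$, let $b$ be an arm witnessing $x\in E_j$, and write $u_c=f_c-f_a$ for each arm $c$. The function $u_b$ is active at $(x,r)$ for all $r\ge h$.

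Start from $r_0=s$. If some $u_c$ is active at $(x,r_i)$ and has $\rho_{u_c}(x)>r_i$, choose such an arm $c_i$ and set $r_{i+1}=\rho_{u_{c_i}}(x)$. Otherwise stop. The radii increase strictly, so no arm is used twice. The chain ends at a radius $\bar r=r_m\in[s,1]$ with $m\le K$.

At the final radius, every active $u_c$ is $O(\bar r^\beta)$ on $B(x,\bar r/2)$, by (8). Every inactive $u_c$ has no zero on that ball and is nonpositive at $x$, so it is negative throughout. Thus $a$ and all active arms are within $C\bar r^\beta$ of optimal on that ball.

Call $B(x,\bar r)$ *full* if it contains a subset of $\mathcal X\cap\{0<\mathrm{gap}\le C\bar r^\beta\}$ of measure $\gtrsim\bar r^d$. This holds in each of three cases.

- If $m\ge1$, Lemma A.1(a) shows that the arms $a$ and $c_{m-1}$ have different means almost everywhere on the ball.
- If $m=0$ and $s=h$, then $\rho_{u_b}(x)\ge\eta|u_b(x)|^{1/\beta}\ge\eta h$. So $a$ and $b$ have different means almost everywhere on $B(x,\eta h)$.
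- If the instance is tie-free, then at almost every point of $\mathcal X$ at least one of $a,b$ is strictly suboptimal.

By the margin condition, any family of disjoint full balls with radii in $[r,2r)$ has size
$$O(r^{\alpha\beta-d}).\tag{9}$$

**Step 2: points whose final ball is full.** Split these points into boundedly many classes according to $(a,c_0,\dots,c_{m-1})$. Within a class, let $P_i$ be the supremum of $\sum_{x\in S}r_i(x)^{d-1}$ over finite sets $S$ whose balls $B(x,r_i(x))$ are disjoint. By (9),
$$P_m\lesssim\sum_{\text{dyadic }r\in[s,1]}r^{\alpha\beta-1}.$$

We claim that $P_i\lesssim P_{i+1}$. Given $S$, the finite Vitali covering lemma provides $S'\subset S$ such that the balls $B(x',r_{i+1}(x'))$, $x'\in S'$, are disjoint, and each $B(x,r_{i+1}(x))$, $x\in S$, lies in some $B(x',3r_{i+1}(x'))$.

The function $u=f_{c_i}-f_a$ is common to the class. It is active at each $(x,r_i(x))$, and $r_{i+1}(x')=\rho_u(x')$. Lemma A.1(b) therefore gives
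$$\sum_{x\in S}r_i(x)^{d-1}\lesssim\sum_{x'\in S'}r_{i+1}(x')^{d-1},$$
which proves the claim.

A maximal $2s$-separated subset of the class has at most $s^{1-d}P_0$ points. For $\beta>1$, this is $\lesssim s^{1-d}\sum_{r\ge s}r^{\alpha\beta-1}\asymp\Gamma(s)$. For $\beta\le1$, Lemma A.1(b) forces $m=0$, and (9) directly gives $O(s^{\alpha\beta-d})=O(\Gamma(s))$. So these points meet $O(\Gamma(s))$ cubes of side $s$. This proves the first assertion.

**Step 3: the remaining points.** For these points, the chain started at $s$ stops immediately. Restart it at $h$. Any function active at a radius at most $s$ is also active at $s$, so the new chain never exceeds $s$. Its final ball is full by Step 1.

By (9), the points whose new final radius lies in $[r,2r)$, with $h\le r\le s$, are covered by $O(r^{\alpha\beta-d})$ balls of radius $4r$. Each such ball meets boundedly many cubes of side $s$. Summing over dyadic $r$ proves the second assertion. ∎

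## B Proof of Theorems 3.3 and 4.3

**Step 1: the family of instances.** Use uniform contexts and Bernoulli rewards. Let $c>0$ be a small constant. Let $h$ be sufficiently small with $1/h$ an integer, and put $\Delta=ch^\beta$.

For $k\ge1$, fix a $\beta$-smooth bump $\varphi_k:\mathbb R^k\to[0,1]$ that equals one on $B(0,1/4)$, vanishes outside $B(0,1/3)$, and satisfies
$$|\{|2\varphi_k-1|\le\tau\}|\lesssim\tau^\alpha\qquad(0<\tau<1).\tag{10}$$
For $\beta\ge1$, take a smooth monotone radial profile crossing $1/2$ with nonzero slope. For $\beta<1$, take the same profile and replace $2\varphi_k-1$ by its signed $\beta$-th power. Put $\varphi_0=1$.

For $\omega\in\{0,1\}^m$, let
$$f_1=\tfrac12+u_\omega,\qquad u_\omega=\Delta\Big(2\sum_{l=1}^m\omega_l\phi_l-1\Big),$$
with disjointly supported bumps $\phi_l$ defined below. The other arms do not depend on $\omega$, and unspecified arms have mean zero. Write $V=\max_{a\ge2}f_a-\frac12$ and $x=(x_1,x')$.

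*Regular regime.* Let $b=h\lceil h^{\alpha\beta-1}\rceil$, $f_2=\frac12+c(x_1-b)_+^{1/\alpha}$, and $W=\{x\in\mathcal X:x_1\le b\}$. Take $\phi_l(x)=\varphi_d((x-z_l)/h)$, where the $z_l$ are the centers of the cubes of side $h$ tiling $W$.

*Thin regime.* Let $f_2=\frac12$ and $f_3=\frac12+c(x_1-h^{\alpha\beta})$. For $K=2$ with $1/\alpha$ an integer, use $f_2=\frac12+cx_1^{1/\alpha}$ instead. In both cases, $W=\{x\in\mathcal X:V\le2\Delta\}$ and $\{V\le\Delta/2\}$ are slabs of width $\asymp h^{\alpha\beta}=o(h)$ at the location $z=0$.

*Critical regime.* Put $s=x_1+\sqrt h$ and $b=h/\log(1/h)$. Let $f_2=\frac12$ and
$$f_3,\,f_4=\tfrac12+c\big(\pm s^\beta\sin\log s-b\,s^{\beta-1}\big).$$
Again let $W=\{x\in\mathcal X:V\le2\Delta\}$. We have $s|\sin\log s|\asymp\mathrm{dist}(s,e^{\pi\mathbb Z})$ and $h^\beta s^{1-\beta}\le h^{(\beta+1)/2}=o(b)$. So $W$ lies within distance $O(b)$ of the zeros of $\sin\log s$, and $V=0$ within a fixed multiple of $b$ from them. Use the $\asymp\log(1/h)$ locations $z=e^{-k\pi}-\sqrt h$ with $2\sqrt h\le e^{-k\pi}\le1$. They are $\gtrsim\sqrt h$ apart.

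In the thin and critical regimes, the bumps are
$$\varphi_1\big((x_1-z)/h\big)\,\varphi_{d-1}\big((x'-z')/h\big).$$
Here $z$ runs over the stated locations, and $z'$ over the centers of the cubes of side $h$ tiling $[0,1]^{d-1}$. Since the slabs have width $o(h)$, for fixed $x'$ the function $u_\omega$ takes at most two values on $W$.

In all regimes, put $Q_l=\{x\in\mathcal X:\phi_l=1,\ V\le\Delta/2\}$. Then
$$m\asymp\Gamma(h),\qquad |W|\asymp\Delta^\alpha,\qquad |Q_l|\asymp|W\cap\operatorname{supp}\phi_l|\asymp\Delta^\alpha/m.\tag{11}$$

On $W$, the behavior policy plays arm 1 with probability $1/C^\star$. In all other cases it plays the best arm among $a\ge2$. It does not depend on $\omega$. Arm 1 is never optimal outside $W$, and $1-1/C^\star\ge1/C^\star$, so Definition 2.3 holds.

**Step 2: smoothness and margin.** For small $c$, the bumps and the power functions satisfy Assumption 2.1, and all specified means lie in $[1/4,3/4]$.

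In the critical regime, the $k$-th derivatives of $f_3$ and $f_4$ are $O(cs^{\beta-k})$ for $1\le k\le p+1$, because $b\le s$. Integrating the bound for $k=p+1$ gives the Hölder condition. The functions of $x_1$ extend to $\mathbb R$ by their endpoint Taylor polynomials and a smooth cutoff.

We show that, for $t<1/4$, the set where two distinct arms are within $t$ of optimal has measure $O(t^\alpha)$. This gives both Assumption 2.2 and tie-freeness.

In the regular regime, the two means differ by $\Delta+c(x_1-b)^{1/\alpha}$ outside $W$, which contributes $O(t^\alpha)$. Inside $W$, in every regime, (10) and (11) give
$$|W\cap\{|u_\omega|\le t\}|\lesssim\Delta^\alpha\min\{1,t/\Delta\}^\alpha\le t^\alpha.\tag{12}$$
This settles the regular regime.

In the other two regimes, let $v$ be any nonconstant function $f_a-\frac12$ with $a\ge2$, or $f_3-f_4$ in the critical regime. We claim that
$$|\{x_1\in[0,1]:|v(x_1)-y|\le t\}|\lesssim t^\alpha\qquad\text{for all }|y|\le\Delta,\ t>0.\tag{13}$$
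This is immediate in the thin regime, where $\alpha\le1$.

In the critical regime, split the range of $s$ into intervals $[\ell,2\ell]$ with $\ell=\sqrt h,2\sqrt h,\dots$, and put $s=\ell\sigma$. As $h\to0$, the function $F=(v-y)/(c\ell^\beta)$ is uniformly close in $C^2[1,2]$ to $\pm1$ or $2$ times $\sigma^\beta\sin(\log\sigma+\log\ell)$. Thus $F$ is bounded in $C^2$, and $|F|+|F'|\gtrsim1$.

We can therefore cut $[1,2]$ into boundedly many intervals, on each of which $|F|$ or $|F'|$ is bounded below. This gives $|\{|F|\le\tau\}|\lesssim\min\{1,\tau\}$. Since $\beta>1$, the measure in (13) is
$$\lesssim\sum_\ell\ell\min\{1,t/\ell^\beta\}\lesssim t^{1/\beta}=t^\alpha .$$

Now consider the possible pairs of nearly optimal arms.

- Pairs not involving arm 1 are covered by (13) with $y=0$.
- Suppose arm 1 is involved and $t\ge\Delta$. Then $V\le2t$. Either $V=0$, so $x\in W$, or some $v$ lies in $(0,2t]$. Use (11) and (13).
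- Suppose arm 1 is involved and $t<\Delta$. Then $x\in W$. If the other arm has constant mean $\frac12$, use (12). Otherwise fix $x'$ and apply (13) to the at most two values of $u_\omega$.

All the instances therefore belong to $\mathcal F_0(\alpha,\beta,C^\star)$.

**Step 3: reduction to testing.** Suppose $\omega$ and $\omega'$ differ only in coordinate $l$. The laws of the data differ only through rewards of arm 1 in $W\cap\operatorname{supp}\phi_l$. By (11),
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})\lesssim n\Delta^{2+\alpha}/m.$$
Choose $h$ to be a small constant multiple of $h_n$, up to rounding. By (1), this divergence is $O(1)$.

Whether $\hat\pi$ selects arm 1 at a uniform point of $Q_l$ is a test of $\omega_l$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Either error incurs loss at least $\Delta/2$. Averaging over $\omega$ and summing over $l$ gives
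$$\max_\omega R(\hat\pi)\gtrsim\Delta\sum_l|Q_l|\asymp\Delta^{1+\alpha}\asymp\psi(n).$$
This proves Theorem 3.3. ∎

**Step 4: the cost of adaptation.** Put $\chi=(\log C^\star/n)^{(1+\alpha)/(2+\alpha)}\le1$. By Theorem 3.3, it suffices to prove a lower bound of order $\chi$, and we may assume $\chi\ge\psi(n)$. Since $\psi(n)\gtrsim n^{-(1+\alpha)/(2+\alpha)}$, we may also assume that $C^\star$ exceeds any fixed constant depending on $D$.

Use the same construction with $\Delta^{1+\alpha}\asymp\varepsilon\chi$, where $\varepsilon$ is a small constant. Let $\mathbb P_0$ and $\mathbb P_1$ correspond to $\omega=(0,\dots,0)$ and $\omega=(1,\dots,1)$. Then
$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\lesssim n\Delta^{2+\alpha}\lesssim\varepsilon\log C^\star.$$

Let $e_k$ be the probability under $\mathbb P_k$ that $\hat\pi$ selects arm 1 at a uniform point of $\bigcup_lQ_l$. Under $\mathbb P_0$, arm 1 is never optimal, so that instance lies in $\mathcal F_0(\alpha,\beta,2)$. The hypothesis on the rule gives
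$$e_0\lesssim\frac{D\psi(N)}{\varepsilon\psi(n)}\lesssim\frac D\varepsilon\,(C^\star)^{-\gamma}$$
for a constant $\gamma>0$.

The data processing inequality gives
$$e_1\log(1/e_0)\le\mathrm{KL}(\mathbb P_1,\mathbb P_0)+\log2 .$$
Taking $\varepsilon$ small and then $C^\star$ large forces $e_1\le1/2$. The risk under $\mathbb P_1$ is therefore $\gtrsim\Delta^{1+\alpha}\asymp\varepsilon\chi$. This proves Theorem 4.3. ∎
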